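# Generalized Linear Markov Decision Processes with Outcome-Only Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear Markov decision process (MDP), transitions are linear in a $d_p$-dimensional feature, and mean rewards follow a generalized linear model (GLM) with $d_r$ coefficients and a known link. We ask what can be learned when each trajectory is labeled only by its total reward. With unrestricted transitions, this can take exponentially many episodes. We show that linear transitions remove the exponential cost for any number of actions. For a link with $s\ge2$ continuous derivatives, we obtain regret
$$\widetilde O\big\{d_rH^{7/2}\,T\,(d_p^2/T)^{s/(2s+1)}\big\}$$
over $T$ episodes of length $H$. We also construct one fixed link for which the dependence on both $d_p$ and $T$ is optimal up to logarithms, even when the transitions are known. A parametric model therefore has a nonparametric minimax exponent, equal to $3/5$ for twice differentiable links. For analytic links, including the logistic and probit, the regret is $\widetilde O(d_rd_pH^{7/2}\sqrt T)$.

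## 1 Introduction

Longitudinal records often describe every decision but summarize the outcome once. A patient's treatments and laboratory values may be available at each visit, while time spent without disability is reported only as a total for the whole follow-up. The trajectory is labeled, yet none of its individual rewards is observed.

The GRASP-MDP model of Zhang et al. (2025) was designed for detailed histories with scarce outcomes. It combines GLM rewards with linear transitions, so that each Bellman backup is a GLM plus a linear function. The two components are estimated separately. With per-step rewards, their online algorithm has regret
$$\widetilde O\big\{d_rH\sqrt T+(d_r+d_p)H^2\sqrt{d_pT}\big\},\tag{1}$$
where the first term accounts for rewards and the second for transitions. A total reward does not permit this separation, because an error at one step can be cancelled at another. We ask whether the model remains learnable from totals, and at what rate.

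Earlier work leaves this case open. Totals allow $\sqrt T$ regret when rewards are linear (Efroni et al., 2021; Cassel et al., 2024; H. Liu et al., 2026). Other work applies one link to a linear score of a trajectory or segment (Chatterji et al., 2021; F. Liu et al., 2026). In both settings the label is itself a GLM, whereas ours is a sum of $H$ GLMs. For general reward classes, Jia et al. (2025) and Chen et al. (2025) give sample complexities proportional to a state-action coverage coefficient. That coefficient can equal the number of actions even when $d_p=1$. Chen et al. also show that, without further structure, learning GLM rewards from totals requires $e^{\Omega(d_r)}$ episodes with $H=2$ and known transitions.

We make three contributions. First, we prove regret bounds that are polynomial in $d_r,d_p,H$ and independent of the numbers of states and actions. Linear transitions reduce the cancellation between steps to unknown additive offsets, and inverting the link turns each offset into a one-dimensional approximation problem. Second, we prove a lower bound matching in $d_p$ and $T$. Since it holds with known transitions, no amount of transition-only data removes either dependence. Third, we show that adaptive data collection and our condition on reward noise are necessary, and that low rank matters even for the logistic link.

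## 2 Outcome-Only Framework

Consider an episodic MDP with a measurable state space, a finite action set of arbitrary size, horizon $H$, and fixed initial state $x_1$. Write $z=(x,a)$, $\tau=(z_1,\dots,z_H)$, and $m_\theta(z)=g(\langle\phi_r(z),\theta\rangle)$. Rewards lie in $[0,1]$, and
$$\mathbb E[r_h\mid\tau]=m_{\theta_h^*}(z_h),\qquad P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle.\tag{2}$$
Conditioning on $\tau$ follows Chen et al. (2025). It holds in the usual formulation where the reward and the next state are drawn independently given $z_h$.

The features are known and have Euclidean norm at most one. The link $g$ is known and twice continuously differentiable, with $\dot g>0$. Each $\theta_h^*$ belongs to
$$\Theta=\{\theta:\|\theta\|_2\le M,\ 0\le m_\theta\le1\}.$$
For $\beta_h(V)=\int V\,d\mu_h$, we assume $\|\beta_h(V)\|_2\le\sqrt{d_p}\,\|V\|_\infty$.

After each episode, the learner sees $\tau$ and $Y=\sum_hr_h$. Let $J(\pi)=\mathbb E_\pi Y$. The regret $\mathrm{Reg}_T$ is the sum of $\max_{\pi'}J(\pi')-J(\pi)$ over the $T$ policies $\pi$ that are executed.

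Our bounds depend on the inverse link $\psi=g^{-1}$. Let $I=g([-M,M])\cap[0,1]$. Fix $\kappa\ge2$ large enough that
$$I_\kappa=I+[-4/\kappa,4/\kappa]\subset g(\mathbb R),\qquad 1/\kappa\le\dot\psi\le\kappa\ \text{ on }I_\kappa.$$
For integers $K\ge\kappa$ and $q\ge1$ with $g\in C^q$, and for $\xi\in(0,1)$, set
$$\eta=\frac{\max_{I_\kappa}|\psi^{(q)}|}{q!\,K^q},\qquad D=d_r+q,\qquad\iota=\log\{(1+M)KDd_pHT/\xi\}.$$
Thus $\eta$ bounds the error of a $q$-term Taylor expansion of $\psi$ over a distance $1/K$. The letter $C$ denotes absolute constants.

For $\boldsymbol\theta\in\Theta^H$, let $R_{\boldsymbol\theta}(\tau)=\sum_hm_{\theta_h}(z_h)$ and $\Delta_{\boldsymbol\theta}=R_{\boldsymbol\theta}-R_{\boldsymbol\theta^*}$. Fix a Markov reference policy $\bar\pi$. Let $\pi[h]$ follow $\pi$ for $h$ steps and $\bar\pi$ afterwards, and define
$$\mathcal E(\pi,\boldsymbol\theta)=\sum_{h=0}^H\mathbb E_{\pi[h]}\Delta_{\boldsymbol\theta}^2.$$
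These spliced policies were used by Chen et al. (2025), building on the prefix and suffix argument of Jia et al. (2025). Our main structural result removes the coverage coefficient from their analysis.

**Proposition 1 (Decoupling for sums of GLMs).** *Let $\eta\le1$, $n\le T$, and $\Gamma\ge1$. Suppose Markov policies $\pi^1,\dots,\pi^n$ and parameters $\boldsymbol\theta^1,\dots,\boldsymbol\theta^n\in\Theta^H$ satisfy $\sum_{i\le t}\mathcal E(\pi^i,\boldsymbol\theta^t)\le\Gamma$ for every $t$. Then*
$$\sum_{t=1}^n\big|\mathbb E_{\pi^t}\Delta_{\boldsymbol\theta^t}\big|\le C\kappa^2\sqrt{D\iota}\,\Big(d_p\sqrt{HKn\Gamma}+Hn\eta\Big).$$

## 3 Optimization Procedure under Outcome-Only Rewards

Splicing two good policies can produce a poor one. We therefore maintain a product class $\Pi=\Pi_1\times\dots\times\Pi_H$ of decision rules, which is closed under splicing, and shrink it so that all its members are nearly optimal.

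### 3.1 Estimation principle

Let $\varepsilon_0=1/(HT)$, and let $B\subset\mathbb R^{d_p}$ be the ball of radius $H\sqrt{d_p}$. Take a minimal $(\varepsilon_0/\kappa)$-net $\Theta_0\subset\Theta$ and a minimal $\varepsilon_0$-net $B_0\subset B$. Let $\mathcal G$ contain the greedy rules of the functions $m_\theta+\langle\phi_p,\beta\rangle$ for $(\theta,\beta)\in\Theta_0\times B_0$, with fixed tie-breaking. Then $\log|\Theta_0|\le Cd_r\iota$, while $\log|B_0|$ and $\log|\mathcal G|$ are at most $C(d_r+d_p)\iota$.

The algorithm runs in phases, each using only its own data. Round $t$ of a phase executes the $H+1$ splices of a policy $\pi^t$. Let $L_t(\boldsymbol\theta)=\sum\{Y-R_{\boldsymbol\theta}(\tau)\}^2$, summed over the episodes of earlier rounds, and put
$$\mathcal C_t=\Big\{\boldsymbol\theta\in\Theta_0^H:L_t(\boldsymbol\theta)\le\min_{\Theta_0^H}L_t+\alpha_r\Big\},\qquad\alpha_r=c_rH^3d_r\iota.$$
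Let $(z_h^i)_h$ be the trajectory of the unspliced policy $\pi^i[H]=\pi^i$. Define
$$\Lambda_{h,t}=\mathbf I+\sum_{i<t}\phi_p(z_h^i)\phi_p(z_h^i)^\top,\qquad\widehat\beta_{h,t}(V)=\Lambda_{h,t}^{-1}\sum_{i<t}\phi_p(z_h^i)V(x_{h+1}^i).$$

Given $\pi\in\Pi$, $\boldsymbol\theta\in\mathcal C_t$, and $\boldsymbol\beta\in B^H$, set $U_{H+1}=0$ and
$$U_h(x)=\big[m_{\theta_h}(z)+\langle\phi_p(z),\beta_h\rangle\big]_0^{H-h+1},\qquad z=(x,\pi_h(x)),$$
where the brackets denote clipping. Let $\mathcal J_t(\pi)$ be the set of values $U_1(x_1)$ obtained from those $(\boldsymbol\theta,\boldsymbol\beta)$ that satisfy
$$\|\beta_h-\widehat\beta_{h,t}(U_{h+1})\|_{\Lambda_{h,t}}\le\alpha_p\ \text{ for all }h,\qquad\alpha_p=c_pH\sqrt{(d_p+d_r)\iota}.\tag{3}$$
Constraints of this form are due to Zanette et al. (2020).

### 3.2 The elimination algorithm

The accuracy of a phase with $n$ rounds is
$$\epsilon(n)=c_e\kappa^2\iota\sqrt D\,\Big(d_pH^2\sqrt{Kd_r/n}+H\eta\Big).$$
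Here $c_r$, $c_p$, and then $c_e$ are sufficiently large absolute constants.

**Algorithm 1.** Start with $\Pi=\mathcal G^H$. For $n=1,2,4,\dots$, until $T$ episodes have been used:

1. Choose any $\bar\pi\in\Pi$.
2. For $t=1,\dots,n$, choose $\pi^t\in\Pi$ maximizing $\operatorname{diam}\mathcal J_t(\pi)$, and execute $\pi^t[0],\dots,\pi^t[H]$ once each.
3. Let $\hat t$ minimize $\operatorname{diam}\mathcal J_t(\pi^t)$, and set $\widehat J(\pi)=\min\mathcal J_{\hat t}(\pi)$. For a prefix $\pi_{1:h}$, let $\widehat J(\pi_{1:h})$ be the maximum of $\widehat J$ over its completions in $\Pi$.
4. Simultaneously for all $h$, keep $\sigma\in\Pi_h$ if and only if
$$\widehat J(\pi_{1:h-1})-\widehat J(\pi_{1:h-1},\sigma)\le4\epsilon(n)\quad\text{for every }\pi\in\Pi.$$

If any required set is empty, the algorithm continues arbitrarily. Step 4 is a stagewise form of policy elimination (Dudík et al., 2011).

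## 4 Theoretical Analysis

In this section, $\widetilde O$ hides logarithms and constants determined by $g$, $M$, and $s$.

**Theorem 1 (Regret from total rewards).** *Under the conditions of Section 2, with probability at least $1-\xi$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\kappa^2\iota\sqrt D\,\Big(d_pH^{7/2}\sqrt{Kd_rT}+H^2\eta T\Big).$$

Choosing $K$ and $q$ gives explicit rates.

**Corollary 1 (Rates by link smoothness).**

*(i) If $g\in C^s$ for an integer $s\ge2$ and $T\ge d_p^2$, then*
$$\mathrm{Reg}_T=\widetilde O\big\{d_rH^{7/2}\,T\,(d_p^2/T)^{s/(2s+1)}\big\}.$$

*(ii) If $g$ is real analytic, then $\mathrm{Reg}_T=\widetilde O(d_rd_pH^{7/2}\sqrt T)$. For the logistic link, the hidden constant is $O(e^{5M/2})$, apart from logarithmic factors.*

The exponent in (i) is that of a bandit with an unknown $s$-smooth function on an interval (Y. Liu et al., 2021). Our reward model contains no unknown function, but the rate is nevertheless sharp.

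**Theorem 2 (Matching lower bound).** *For each integer $s\ge2$, there are $c_s>0$ and a link $g\in C^s$, with $1/2\le\dot g\le3/2$ and $|g^{(j)}|\le1$ for $2\le j\le s$, such that the following holds. Let $d_p\ge2$ and $T\ge d_p^2$. Every learner, even one given the transition kernel, has*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c_s}{\log T}\,T\,(d_p^2/T)^{s/(2s+1)}$$
*on some instance of (2) with this link, $H=M=3$, and $d_r=O(\log d_p)$.*

For $s=2$, this link satisfies the link assumptions of Zhang et al. (2025). Replacing per-step rewards by their total therefore changes the worst-case rate in their model from $T^{1/2}$ to $T^{3/5}$. It also brings $d_p$ into the cost of learning rewards, in contrast with the first term of (1).

**Remark 1 (Normalization).** Zhang et al. use the stronger condition $\int\|\mu_h\|_2\le\sqrt{d_p}$. Our upper bounds cover that case. The instances in Theorem 2 satisfy it once $\phi_p$ is padded with zeros to dimension $d_p^2$, so the optimal exponent of $T$ is unchanged.

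The last result shows which parts of the setting are needed. Transitions are known in all three statements.

**Proposition 2 (Limits of outcome-only learning).** *There is a $C^\infty$ link with $1\le\dot g\le2$ such that (a) and (b) hold for all large $d$, with $H=2$, $d_r,d_p=O(d)$, $M\le\sqrt d$, and $A=\lfloor e^{d/64}\rfloor$.*

*(a) For any behavior policy fixed in advance, an offline learner given at most $A/2$ outcome-labeled trajectories has worst-case expected suboptimality at least $1/256$.*

*(b) If the reward condition in (2) is weakened to $\mathbb E[r_h\mid z_h]=m_{\theta_h^*}(z_h)$, the minimax expected regret is at least $T/64$ for $T\le A/2$.*

*(c) Let $g$ be logistic, $M=1$, and $H\ge3$ be odd. If $d_p$ is unrestricted, there is $c_H>0$ such that, for all large $d_r$, the minimax expected regret is at least $c_HT$ for $T\le c_Hd_r^{H/2}$.*

In part (b), the function $Q_1^*$ is a constant plus a multiple of the indicator of one of $A$ actions. The nonlinear-plus-linear Bellman class can thus have exponential eluder dimension (Russo and Van Roy, 2013), so Theorem 1 cannot be obtained by bounding that dimension.

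## 5 Discussion and Conclusion

With per-step rewards, linear transitions serve to estimate continuation values. With total rewards, they also limit how errors at different steps can cancel. The remaining ambiguity amounts to about $d_p^2$ one-dimensional problems per step, and the smoothness of the link determines their cost.

The results are statistical: Algorithm 1 searches exponentially large sets, and we do not give an efficient implementation. We have not shown that the factors of $d_r$ and $H$ are optimal. Theorem 2 uses continuous reward noise. A fully specified reward law, such as the Bernoulli, might permit faster rates through higher moments of $Y$.

# Supplementary Material

## S1 Proofs

**Proof roadmap.** Proposition 1 is proved first, using the two lemmas in Section S2. It yields uniform policy evaluation within a phase, and elimination converts this into Theorem 1. The lower bounds do not depend on these arguments.

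### S1.1 Proof of Proposition 1

**Reduction to offsets.** Lemma S2(i) gives $P_h(dy\mid z)=p_h(y\mid z)\nu_h(dy)$, where $0\le p_h\le1$ and $\nu_h$ has mass at most $2d_p$. For a dummy $z_0$, let both $P_0(\cdot\mid z_0)$ and $\nu_0$ be the point mass at $x_1$, with $p_0=1$. Write $\Delta^t=\Delta_{\boldsymbol\theta^t}$ and
$$\delta_h^t=m_{\theta_h^t}-m_{\theta_h^*},\qquad S_h^t=\sum_{j\le h}\delta_j^t(z_j),\qquad W_h^t(x)=\mathbb E_{\bar\pi}\Big[\sum_{j\ge h}\delta_j^t(z_j)\,\Big|\,x_h=x\Big],$$
with $S_0^t=W_{H+1}^t=0$. Under $\pi[h]$, the conditional mean of $\Delta^t$ given $(z_1,\dots,z_h,x_{h+1})$ is $S_h^t+W_{h+1}^t(x_{h+1})$. Jensen's inequality gives
$$\mathbb E_\pi\int\{S_h^t+W_{h+1}^t(y)\}^2P_h(dy\mid z_h)\le\mathbb E_{\pi[h]}(\Delta^t)^2,\qquad0\le h\le H.\tag{S1}$$

Let $\mathcal Z_{h,b}$, $b\in[K]$, be the cells of Lemma S1. Consider indices $\omega=(h,b,y,y')$ with $h\in[H]$. Give them the measure $\nu$ that is counting measure in $(h,b)$ and $\nu_{h-1}\otimes\nu_h$ in $(y,y')$. Its total mass is at most $\Omega=4d_p^2HK$. For each $\omega$, define a measure $\rho_i$ and a function $e_t$ on $\mathcal Z_{h,b}$ by
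$$\rho_i(f)=\mathbb E_{\pi^i}\big[p_{h-1}(y\mid z_{h-1})\,p_h(y'\mid z_h)\,\mathbf 1\{z_h\in\mathcal Z_{h,b}\}f(z_h)\big],$$
$$e_t(z)=\delta_h^t(z)+W_{h+1}^t(y')-W_h^t(y).$$
Then $\rho_i(1)\le1$, $|e_t|\le2H$, and
$$\int\rho_t(1)\,d\nu=H,\qquad\mathbb E_{\pi^t}\Delta^t=W_1^t(x_1)+\int\rho_t(e_t)\,d\nu,\qquad\int\rho_i(e_t^2)\,d\nu\le4\mathcal E(\pi^i,\boldsymbol\theta^t).\tag{S2}$$
The first identity holds because the densities integrate to one. The second follows by telescoping
$$\sum_h\big\{\delta_h^t(z_h)+P_hW_{h+1}^t(z_h)-P_{h-1}W_h^t(z_{h-1})\big\}=\Delta^t-W_1^t(x_1).$$
For the inequality, write $e_t(z_h)=\{S_h^t+W_{h+1}^t(y')\}-\{S_{h-1}^t+W_h^t(y)\}$ and apply (S1) to each term.

Every $\mathcal E(\pi^i,\boldsymbol\theta^t)$ contains the term $\mathbb E_{\bar\pi}(\Delta^t)^2\ge W_1^t(x_1)^2$. Hence $|W_1^t(x_1)|\le\sqrt{\Gamma/t}$, and these terms sum to at most $2\sqrt{n\Gamma}$.

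**A fixed index.** For fixed $\omega$, the function $e_t$ is a difference of two GLMs plus a constant. Lemma S1 provides $f_t\in\mathcal L_h$ such that, on $\mathcal Z_{h,b}$,
$$|e_t|\le\kappa(|f_t|+\eta),\qquad|f_t|\le\kappa|e_t|+\eta\le3\kappa H.$$
Put $N=\sum_{t\le n}\rho_t(1)$ and $X_t=\sum_{i\le t}\rho_i(e_t^2)$. Apply Lemma S2(ii) on $\mathcal Z_{h,b}$ with $\lambda=1/(9H^2\Omega)$. It gives numbers $\ell_t\ge0$ with $\sum_t\ell_t\le CD\iota$ and
$$\rho_t(f_t^2)\le\ell_t\big(\kappa^2/\Omega+2\kappa^2X_t+2\eta^2N\big).$$
Since $\rho_t(|f_t|)^2\le\rho_t(1)\rho_t(f_t^2)$ and $\rho_t(1)\le1$,
$$\rho_t(|e_t|)\le\kappa\eta\,\rho_t(1)+\kappa\eta\sqrt{2N\rho_t(1)\ell_t}+\kappa^2\sqrt{\ell_t(1/\Omega+2X_t)}.$$

**Summation.** By Cauchy–Schwarz, the first two terms sum over $t$ to at most $C\kappa\eta N\sqrt{D\iota}$. By (S2), $\int N\,d\nu=Hn$ and $\int X_t\,d\nu\le4\Gamma$. Cauchy–Schwarz in $(t,\omega)$ therefore bounds the total of the third term by
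$$\kappa^2\sqrt{C\Omega D\iota}\,\sqrt{n+8n\Gamma}.$$
Substituting these bounds into the second identity of (S2) proves the proposition. ∎

### S1.2 Proof of Theorem 1

We may assume $\eta\le1$, since otherwise the bound exceeds $HT$. Fix a completed phase with $n$ rounds, and condition on earlier phases. We first show that, with probability at least $1-\xi/T$,
$$|\widehat J(\pi)-J(\pi)|\le\epsilon(n)\quad\text{for all }\pi\in\Pi.\tag{S3}$$
Each of (S4), (S5), and (S6) below is allowed failure probability $\xi/(3T)$.

**Reward confidence.** We use Freedman's inequality in the following form (Beygelzimer et al., 2011). If martingale differences are bounded in absolute value by $1/\lambda$, then, with probability at least $1-\delta$, their sum is at most $\lambda$ times their total conditional variance plus $\lambda^{-1}\log(1/\delta)$.

For one episode, the variable $(Y-R_{\boldsymbol\theta})^2-(Y-R_{\boldsymbol\theta^*})^2$ is bounded in absolute value by $H^2$. By (2), its conditional mean is $\mathbb E\Delta_{\boldsymbol\theta}^2$, and its second moment is at most $4H^2\mathbb E\Delta_{\boldsymbol\theta}^2$. Take $\lambda=1/(8H^2)$ and a union bound. For all $t$ and $\boldsymbol\theta\in\Theta_0^H$,
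$$\Big|L_t(\boldsymbol\theta)-L_t(\boldsymbol\theta^*)-\sum_{i<t}\mathcal E(\pi^i,\boldsymbol\theta)\Big|\le\frac12\sum_{i<t}\mathcal E(\pi^i,\boldsymbol\theta)+\frac{\alpha_r}3.\tag{S4}$$

Since $\dot g\le\kappa$ on $\psi(I)$, some $\boldsymbol\theta^\circ\in\Theta_0^H$ has $|\Delta_{\boldsymbol\theta^\circ}|\le1/T$. By (S4), its excess loss over $\boldsymbol\theta^*$ is at most $2\alpha_r/3$, while every excess loss is at least $-\alpha_r/3$. Thus $\boldsymbol\theta^\circ\in\mathcal C_t$.

Any $\boldsymbol\theta\in\mathcal C_t$ has excess loss at most $5\alpha_r/3$, so (S4) gives $\sum_{i<t}\mathcal E(\pi^i,\boldsymbol\theta)\le4\alpha_r$. Round $t$ adds at most $2H^3\le\alpha_r$. Proposition 1 therefore applies, with $\Gamma=5\alpha_r$, to every sequence $\boldsymbol\theta^t\in\mathcal C_t$.

**Transition confidence.** For a fixed $V$ with values in $[0,H]$,
$$\Lambda_{h,t}\{\widehat\beta_{h,t}(V)-\beta_h(V)\}=\sum_{i<t}\phi_p(z_h^i)\{V(x_{h+1}^i)-P_hV(z_h^i)\}-\beta_h(V).$$
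By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$, the sum has squared $\Lambda_{h,t}^{-1}$-norm at most $H^2\{d_p\log(1+n)+2\log(1/\delta)\}$ for all $t\le n$.

The possible functions $U_{h+1}$ are indexed by $\Theta_0\times B\times\mathcal G$. Rounding from $B$ to $B_0$ changes each residual by at most $2\varepsilon_0$, and hence the norm of the sum by at most $2\varepsilon_0\sqrt n$. A union bound gives
$$\|\widehat\beta_{h,t}(U_{h+1})-\beta_h(U_{h+1})\|_{\Lambda_{h,t}}\le\alpha_p\tag{S5}$$
for all these functions and all $h,t$.

The elliptical potential inequality states that $\sum_t\|\phi_p(z_h^t)\|_{\Lambda_{h,t}^{-1}}^2\le2d_p\log(1+n)$. Together with Cauchy–Schwarz and Azuma's inequality, it gives
$$\sum_{t,h}\mathbb E_{\pi^t}\|\phi_p(z_h)\|_{\Lambda_{h,t}^{-1}}\le CH\sqrt{nd_p\iota}.\tag{S6}$$

**Uniform evaluation.** Take $\boldsymbol\theta^\circ$ and define $\beta_h=\beta_h(U_{h+1})$ backwards in $h$. Clipping is then inactive, and (S5) implies (3). Hence $\mathcal J_t(\pi)$ contains $\mathbb E_\pi R_{\boldsymbol\theta^\circ}$, which is within $1/T$ of $J(\pi)$.

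For any pair satisfying (3), inequality (S5) gives, at $z=(x,\pi_h(x))$,
$$|U_h(x)-m_{\theta_h}(z)-P_hU_{h+1}(z)|\le2\alpha_p\|\phi_p(z)\|_{\Lambda_{h,t}^{-1}}.$$
Clipping cannot increase this error, because $m_{\theta_h}+P_hU_{h+1}$ lies in the clipping interval. Telescoping along $\pi^t$ yields
$$\operatorname{diam}\mathcal J_t(\pi^t)\le2\max_{\boldsymbol\theta\in\mathcal C_t}|\mathbb E_{\pi^t}\Delta_{\boldsymbol\theta}|+4\alpha_p\sum_h\mathbb E_{\pi^t}\|\phi_p(z_h)\|_{\Lambda_{h,t}^{-1}}.$$
By Proposition 1 and (S6), the average over $t$ is at most
$$C\kappa^2\iota\sqrt D\Big(d_pH^2\sqrt{Kd_r/n}+H\eta\Big)+CH^2\iota\sqrt{d_p(d_p+d_r)/n}\le\epsilon(n)/2.$$
By the choices of $\pi^t$ and $\hat t$, every $\mathcal J_{\hat t}(\pi)$ has diameter at most $\epsilon(n)/2$. Since $\epsilon(n)\ge4/T$, this proves (S3).

**Elimination.** Suppose (S3) holds in every completed phase, which has probability at least $1-\xi$. Let $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. Then
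$$V_1^*(x_1)-J(\pi)=\sum_h\mathbb E_\pi\,\mathrm{gap}_h(z_h),$$
and the $h$th term depends only on $\pi_{1:h}$. Because $Q_h^*=m_{\theta_h^*}+\langle\phi_p,\beta_h(V_{h+1}^*)\rangle$, some rule $\sigma_h^\circ\in\mathcal G$ has gap at most $4\varepsilon_0$ at every state.

Assume $\sigma_h^\circ\in\Pi_h$ for all $h$ at the start of a phase, and write $\epsilon=\epsilon(n)$. Let
$$F(\pi_{1:h})=V_1^*(x_1)-\sum_{j\le h}\mathbb E_\pi\,\mathrm{gap}_j(z_j).$$
No completion of the prefix has value above $F$, and completion by $\sigma^\circ$ loses at most $4H\varepsilon_0\le\epsilon$. By (S3), $\widehat J(\pi_{1:h})-F(\pi_{1:h})\in[-2\epsilon,\epsilon]$. Therefore
$$\big|\widehat J(\pi_{1:h-1})-\widehat J(\pi_{1:h})-\mathbb E_\pi\,\mathrm{gap}_h(z_h)\big|\le3\epsilon.$$
It follows that every $\sigma_h^\circ$ survives Step 4, which completes the induction. It also follows that every policy in the new product class has $\mathbb E_\pi\mathrm{gap}_h(z_h)\le7\epsilon$ for all $h$, and so is $7H\epsilon$-optimal.

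All splices belong to the current class. The first phase costs at most $2H^2$. A later phase with $2^j$ rounds costs at most $7H(H+1)2^j\epsilon(2^{j-1})$, and it starts only if $(H+1)2^j\le2T$. Summing over $j$ proves the theorem. ∎

### S1.3 Proof of Corollary 1

For (i), take $q=s$ and $K=\lceil\kappa(T/d_p^2)^{1/(2s+1)}\rceil$. Then $\eta=O(K^{-s})$, and both $d_p\sqrt{KT}$ and $\eta T$ are $O\{T(d_p^2/T)^{s/(2s+1)}\}$.

For (ii), $\psi$ is analytic near the compact interval $I_\kappa$. Hence $|\psi^{(q)}|\le C_gq!R^q$ there, for some $C_g$ and $R$. Taking $K=\lceil\max(\kappa,eR)\rceil$ and $q=\lceil\log2T\rceil$ gives $\eta\le C_g/T$.

For the logistic link, take $\kappa=16e^M$. Then $I_\kappa\subset[4/\kappa,1-4/\kappa]$, where $4\le\dot\psi\le\kappa/2$ and $|\psi^{(q)}|\le2(q-1)!(\kappa/4)^q$. Thus $K=\lceil\kappa\rceil$ suffices. ∎

### S1.4 Proof of Theorem 2

The lower bounds let one reward cancel the linear part of another, as in Chen et al. (2025). They use two elementary facts.

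First, if $A\le e^{\varrho^2d/4}$, there are $u_1,\dots,u_A\in\{\pm d^{-1/2}\}^d$ with $|\langle u_i,u_j\rangle|\le\varrho$ for $i\ne j$. This follows by applying Hoeffding's inequality and a union bound to random signs.

Second, let $\zeta$ have density $f(v)=4\cos^2(2\pi v)$ on $[-1/4,1/4]$. Since $\|(\sqrt f)'\|_2=2\pi$, a shift by $\gamma$ moves $\sqrt f$ by at most $7|\gamma|$ in $L^2$. Uniform lower bounds on conditional Hellinger affinities multiply. Consequently, shifting $n$ independent copies of $\zeta$ by predictable amounts of size at most $\gamma$ changes any probability by at most
$$7\gamma\sqrt n.\tag{S7}$$

**The link.** Let $a_k=1/(128k^2)$. Choose disjoint windows $[v_k-a_k,v_k+a_k]\subset[1/2,17/32]$, which is possible because $\sum_k2a_k<1/32$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $\varphi(0)=1$. Define
$$w_k=2^{-k}a_k,\qquad\gamma_k=c_0w_k^s/k,\qquad g(v)=v+\sum_{k\ge1}\gamma_k\,\varphi\{(v-v_k)/w_k\}.$$
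The summands have disjoint supports, and the $k$th has $C^s$ norm $O(c_0/k)$. The series therefore converges in $C^s$. A sufficiently small $c_0\le10^{-3}$ gives the stated derivative bounds.

**The transitions.** Let $S=\lfloor d_p/2\rfloor$, and let $k\ge3$ be the least integer with $w_k^{2s+1}\le S^2/T$. Write $w=w_k$ and $\gamma=\gamma_k$. Choose $u_1,\dots,u_S$ as above, with $\varrho=1/4$ and $d=O(\log d_p)$.

At step 1, the learner chooses $j\in[S]$ and moves to state $j$. At step 2, it chooses $(i,l)\in[2^k]\times[S]$ and moves to $(l,\varsigma)$, where $\varsigma=\pm1$ has mean $-16iw$. Actions at step 3 have no effect. Let $\phi_p$ be the probability vector of the next state, and let $\mu_h$ consist of point masses. This requires dimension $2S\le d_p$.

**The rewards.** In instance $(j^*,i^*,l^*)$, the three linear predictors are
$$\tfrac14+i^*w-\tfrac1{16}\langle u_j,u_{j^*}\rangle,$$
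$$v_k+(i-i^*)w+\tfrac1{16}\big(\langle u_j,u_{j^*}\rangle+\langle u_l,u_{l^*}\rangle-2\big),$$
$$\tfrac14+\tfrac1{16}\varsigma-\tfrac1{16}\langle u_l,u_{l^*}\rangle.$$
They are realized with $M=3$ by the features $(1,u_j)/2$, $(1,iw,u_j,u_l)/2$, and $(1,\varsigma,u_l)/2$, placed in separate coordinate blocks. Rewards equal their means, except that an independent $\zeta$ is added at step 2. The second predictor lies in $[11/32,17/32]$, so all rewards lie in $[0,1]$.

The first and third predictors are below $1/2$, where $g$ is the identity. If $(j,l)\ne(j^*,l^*)$, the second is at most $17/32-3/64<1/2$. Otherwise it lies in the $k$th window and meets the bump only when $i=i^*$. Therefore
$$Y=\tfrac38+v_k+iw+\tfrac1{16}\varsigma+\gamma\,\mathbf 1\{(j,i,l)=(j^*,i^*,l^*)\}+\zeta.$$
Only the indicator depends on the instance, and $iw+\varsigma/16$ has mean zero. This is a bandit with $A=S^22^k\ge8$ arms, one of which is better than the rest by $\gamma$. Taking $i^*=0$ gives a null instance with no such arm.

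**The bound.** Under the null, some arm is played at most $4T/A$ times with probability at least $3/4$. This event depends on that arm's noise only through its first $\lfloor4T/A\rfloor$ draws. By (S7), making that arm the best one changes the probability by at most
$$7\gamma\sqrt{4T/A}=14c_0\sqrt{128\,w^{2s+1}T/S^2}\le1/4.$$
In that instance, the expected regret is at least $\frac12\gamma(T-4T/A)\ge\gamma T/4$.

Finally, $w_k\ge w_{k-1}/8$ and $S^2\le T$. The choice of $k$ thus gives $w\ge c(S^2/T)^{1/(2s+1)}$ for an absolute $c>0$, and $k=O(\log T)$. Substituting into $\gamma=c_0w^s/k$ finishes the proof. ∎

### S1.5 Proof of Proposition 2

For (a) and (b), choose a smooth $g$ with $1\le\dot g\le2$, $g(v)=v$ for $v\le9/16$, and $g(5/8)=5/8+1/32$. Take $u_1,\dots,u_A$ with $\varrho=1/4$.

**(a)** Use one state and noiseless rewards. Action $i\in[A]$ has feature $(1,u_i,0)/\sqrt2$, and an extra action $0$ has feature $(1,0,1)/\sqrt2$. Some $j\in[A]$ has behavior probability at most $1/A$ at step 1.

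For $c\in\{0,1/16\}$, give action $i\in[A]$ the first predictor $1/2-c+\langle u_i,u_j\rangle/8$, and let the second reward be $1/4+c$ for all actions. Choose the last coefficient at step 1 so that action $0$ has total reward $7/8+1/64$.

The totals in the two instances agree unless the first action is $j$. For that action, they are $7/8+1/32$ when $c=0$ and $7/8$ when $c=1/16$. Hence the two suboptimalities of any policy sum to at least $1/64$. With probability at least $1/2$, no trajectory starts with $j$, and the datasets coincide. One of the two expected suboptimalities is therefore at least $1/256$.

**(b)** In instance $j$, action $i$ has mean first reward $m_i=g(1/2+\langle u_i,u_j\rangle/8)$. It leads to state $(l,\varsigma)$, where $l$ is uniform on $[d]$ and $\varsigma=\sqrt d\,u_{il}$. Set
$$r_2=\tfrac14-\tfrac18\varsigma\sqrt d\,u_{jl},\qquad r_1=m_i+\mathbb E[r_2\mid i]-r_2.$$
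Use the features $(1,u_i)/\sqrt2$ and $(1,\varsigma\mathbf e_l)/\sqrt2$ in separate blocks, where $\mathbf e_l$ is a coordinate vector. Both rewards lie in $[0,1]$ and satisfy the weakened condition, with $d_p=2d$ and $M\le\sqrt d$.

Since $\mathbb E[r_2\mid i]=1/4-\langle u_i,u_j\rangle/8$, we have $Y=3/4+\mathbf 1\{i=j\}/32$. The transitions do not depend on $j$. For uniformly random $j$, a learner therefore misses it throughout $T\le A/2$ episodes with probability at least $1/2$. This gives regret at least $T/64$.

**(c)** Put $d=d_r$, and take $A=\lceil d^{H/2}\rceil$ vectors with $\varrho=d^{-1/4}$. Let the state remember the first action $i$, and use feature $u_i$ at every step. With $b_h=\cos(2\pi h/H)$, define
$$F(v)=\sum_h\{g(b_hv)-\tfrac12\}=\tfrac12\sum_h\tanh(b_hv/2).$$
Expanding in roots of unity shows that $\sum_hb_h^l=0$ for odd $l<H$, and $\sum_hb_h^H\ne0$. All odd Taylor coefficients of $\tanh$ are nonzero. Thus $F$ is odd and vanishes to order exactly $H$ at zero. Fix $v_0\in[-1,1]$ with $F(v_0)>0$.

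In instance $j$, let $\theta_h^*=v_0b_hu_j$. Rewards equal their means, with $\zeta$ added to the first. Action $j$ has value $H/2+F(v_0)$, while every other action has value within $C_Hd^{-H/4}$ of $H/2$.

Under $\boldsymbol\theta^*=0$, some $j$ is never played with probability at least $1-T/A$. Apply (S7) to the learner stopped at its first play of $j$. In instance $j$, that probability is at least $1-T/A-7C_Hd^{-H/4}\sqrt T$. This is at least $1/2$ when $T\le c_Hd^{H/2}$ and $c_H$ is small. For large $d$, the expected regret is then at least $F(v_0)T/4$. ∎

## S2 Technical Lemmas

**Lemma S1 (Linearizing an offset).** *Fix $h$ and write $m^*=m_{\theta_h^*}$. Partition $[0,1]$ into $K$ intervals of length $1/K$, and let $\mathcal Z_{h,1},\dots,\mathcal Z_{h,K}$ be their preimages under $m^*$. Let $\mathcal L_h$ be spanned by the coordinates of $\phi_r$ and by $1,m^*,\dots,(m^*)^{q-1}$, so that $\dim\mathcal L_h\le D$.*

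*For every $b\in[K]$, $\theta\in\Theta$, and $c\in\mathbb R$, there is $f\in\mathcal L_h$, depending measurably on $c$, such that $e=m_\theta-m^*+c$ satisfies*
$$|e|/\kappa-\eta\le|f|\le\kappa|e|+\eta\quad\text{on }\mathcal Z_{h,b}.$$

*Proof.* Let $v$ be the midpoint of the $b$th interval minus $c$, and let $r=\operatorname{dist}(v,I)$. On $\mathcal Z_{h,b}$, we have $|m^*-c-v|\le1/K\le1/\kappa$ and $m_\theta\in I$.

Suppose $r\le3/\kappa$. Then $v$ and $m^*-c$ lie in $I_\kappa$. By the mean value theorem,
$$\langle\phi_r,\theta\rangle-\psi(m^*-c)=\psi(m_\theta)-\psi(m^*-c)$$
equals $e$ times a factor in $[1/\kappa,\kappa]$. On the left, replace $\psi$ by its Taylor polynomial of degree $q-1$ at $v$. The value changes by at most $\eta$, and the result belongs to $\mathcal L_h$.

Suppose $r>3/\kappa$. Since $I$ has length at most one and $\kappa\ge2$,
$$r/\kappa\le r-1/\kappa\le|e|\le r+1+1/\kappa\le\kappa r.$$
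The constant function $f=r$ suffices. ∎

The second lemma collects two standard consequences of barycentric spanners (Awerbuch and Kleinberg, 2008). Part (i) is the domination property behind coverability of low-rank MDPs (see Xie et al., 2023).

**Lemma S2 (Domination and potential).**

*(i) For each $h$, there are a measure $\nu_h$ of mass at most $2d_p$ and a jointly measurable $p_h$ with values in $[0,1]$ such that $P_h(dy\mid z)=p_h(y\mid z)\nu_h(dy)$.*

*(ii) Let $\mathcal L$ be a space of bounded measurable functions of dimension at most $D$. Let $\rho_1,\dots,\rho_n$ be measures of mass at most one, and let $\lambda>0$. There are $\ell_t\ge0$ with $\sum_t\ell_t\le D\log(1+4nD/\lambda)$ such that*
$$\rho_t(f^2)\le\ell_t\Big\{\lambda\|f\|_\infty^2+\sum_{i\le t}\rho_i(f^2)\Big\}\quad\text{for all }f\in\mathcal L.$$

*Proof.* From any bounded set of vectors, choose a basis of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every vector of the set has coordinates in $[-2,2]$ in this basis.

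For (i), apply this to the range of $\phi_p$. We obtain
$$P_h(\cdot\mid z)=\sum_j\Phi_j(z)P_h(\cdot\mid z^j),\qquad|\Phi_j|\le2,$$
with at most $d_p$ terms. Hence $P_h(\cdot\mid z)\le\nu_h:=2\sum_jP_h(\cdot\mid z^j)$. The same linear combination of the densities of $P_h(\cdot\mid z^j)$, clipped to $[0,1]$, defines $p_h$.

For (ii), apply the construction to the evaluation vectors of a basis of $\mathcal L$. Then $f(z)=\sum_j\Phi_j(z)f(z^j)$ for all $f\in\mathcal L$, again with $|\Phi_j|\le2$. Set
$$M_t=\rho_t(\Phi\Phi^\top),\qquad\Sigma_t=(\lambda/D)\mathbf I+\sum_{i\le t}M_i,\qquad\ell_t=\operatorname{tr}(\Sigma_t^{-1}M_t).$$
Evaluating $M_t\preceq\ell_t\Sigma_t$ at the vector $(f(z^j))_j$ gives the stated inequality. Concavity of $\log\det$ gives $\ell_t\le\log\det\Sigma_t-\log\det\Sigma_{t-1}$. The diagonal entries of $\Sigma_n$ are at most $\lambda/D+4n$, so Hadamard's inequality bounds the telescoping sum as claimed. ∎
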